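# Loss of the Multilevel Gain for Ensemble Kalman–Bucy Filters over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of the multilevel ensemble Kalman–Bucy filter (MLEnKBF) of Chada, Jasra and Yu depends on the time horizon. We treat the interacting, Euler-discretized algorithm, with fine and coarse ensembles driven by the same noise. We ask that the filter mean be estimated within $\epsilon$, with probability $9/10$, at each integer time up to $T$. We construct a stable, controllable and observable model in dimension four, with degenerate signal noise, on which the deterministic MLEnKBF has a cost per unit time of order at least $\epsilon^{-2}\min\{T,\epsilon^{-1}\}$, for every choice of levels and ensemble sizes. For $T\ge\epsilon^{-1}$ this is the single-level cost $\epsilon^{-3}$. For horizons polynomial in $\epsilon^{-1}$, the bound is attained up to an additive $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$. Over the same horizons, the vanilla MLEnKBF costs only $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$ on every stable, controllable model with a non-degenerate prior. The two variants differ because the deterministic filter operates at the edge of Kalman's gain margin.

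## 1 Introduction

Filtering is the task of tracking a hidden Markov process from observations that arrive sequentially. When both solve linear stochastic differential equations, the filter is Gaussian and is given by the Kalman–Bucy equations. The ensemble Kalman–Bucy filter (EnKBF) [1] replaces the exact covariance by that of $N$ interacting particles. Its *vanilla* version perturbs the observations seen by each particle. Its *deterministic* version does not, and instead corrects the spread of the ensemble with half of the Kalman gain. For a single ensemble, time-uniform errors of order $N^{-1/2}$ are known under various assumptions [2, 6, 7, 16].

After Euler discretization, an accuracy $\epsilon$ costs $\mathcal O(\epsilon^{-3})$ per unit time. Multilevel Monte Carlo (MLMC) [9] reduces such costs by coupling simulations with different step sizes, and it was brought to ensemble filtering in [10]. Chada, Jasra and Yu [4] applied it to the EnKBF. For an ideal version of the vanilla filter, in which the particles do not interact, they obtain the cost $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$ with a constant that depends on the horizon. The follow-up [14] also analyzes an ideal system. Two of the extensions proposed in [4] concern us. One is to make the estimates uniform in time [4, Remark 3.1 and Section 5]. The other is to carry them over to the deterministic filter, for which the same behaviour is expected [4, Remark 4.1].

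We show that a version of each extension holds, and that the two cannot be combined in general. On a suitable stable model the deterministic ensemble carries an undamped rotation. Its frequency depends on the step size, so the fine and coarse ensembles drift out of phase, although each remains an accurate filter.

The closest earlier work is as follows. Taghvaei and Mehta [16, Lemma 2] prove that the half-gain dynamics forget their initial condition when the signal noise is non-degenerate, at a rate proportional to the least eigenvalue of the noise covariance. The optimal-transport filter, a different algorithm, is known not to forget [17]. Fang and Giles [8] explain how MLMC can lose its advantage over long times for chaotic diffusions. The gain margin is classical [12, 15]. We know of no earlier lower bound on the long-horizon cost of an MLEnKBF.

### 1.1 Contributions

- We give an explicit family of stable models, indexed by a noise floor $\rho\in[0,1]$, on which the deterministic MLEnKBF costs at least a constant times $\epsilon^{-2}\min\{T,\epsilon^{-1},\rho^{-1}\}$. The bound covers all levels and ensemble sizes.
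- For stable, controllable models with a non-degenerate prior, and horizons polynomial in $\epsilon^{-1}$, we prove an upper bound in probability for the interacting algorithm. It matches the lower bound once the minimum above exceeds $\log(\epsilon)^2$.
- In the same setting, any fixed amount of observation perturbation gives the cost $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$, with a constant independent of $T$.

### 1.2 Outline

Section 2 describes the filters and Section 3 states the results. Section 4 examines the example, and Section 5 concludes. The proofs of the theorems are in the appendix.

## 2 Model and Method

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for the $\mathbb L_p$ norm. A matrix is Hurwitz if its eigenvalues have negative real parts.

### 2.1 Kalman–Bucy Filters

The signal in $\mathbb R^{d_x}$ and the observations in $\mathbb R^{d_y}$ solve
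$$dX_t=AX_t\,dt+R^{1/2}dW_t,\qquad dY_t=CX_t\,dt+dV_t,\qquad X_0\sim\mathcal N(\mathcal M_0,\mathcal P_0),$$
where $W$ and $V$ are independent standard Brownian motions. An invertible observation covariance can be absorbed into $C$. With $S=C^\top C$, the filter mean and covariance satisfy
$$d\mathcal M_t=A\mathcal M_t\,dt+\mathcal P_tC^\top d\nu_t,\qquad \partial_t\mathcal P_t=\mathrm{Ricc}(\mathcal P_t).$$
Here $\mathrm{Ricc}(P)=AP+PA^\top-PSP+R$, and the innovation $d\nu_t=dY_t-C\mathcal M_t\,dt$ is a Brownian motion in the filtration of $Y$. We assume throughout:

**(H)** $A$ is Hurwitz, $(A,R^{1/2})$ is controllable, and $\mathcal P_0$ is positive definite.

Under (H), each $\mathcal P_t$ is positive definite and $\mathcal P_t\to P_\infty$, where $P_\infty$ is positive definite and $\mathrm{Ricc}(P_\infty)=0$. Moreover, $G=A-P_\infty S$ is Hurwitz [13].

### 2.2 Ensemble Kalman–Bucy Filters

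Fix $\theta\in[\frac12,1]$ and a step $h$, and let $\Delta Y_k=Y_{(k+1)h}-Y_{kh}$, with the same notation for other processes. The particles start i.i.d. from $\mathcal N(\mathcal M_0,\mathcal P_0)$ and evolve by
$$\xi^i_{k+1}=(I+hA)\xi^i_k+R^{1/2}\Delta W^i_k+P_kC^\top\Big(\Delta Y_k-hC\big[\theta\xi^i_k+(1-\theta)m_k\big]-\sqrt{2\theta-1}\,\Delta V^i_k\Big).\tag{2.1}$$
Here $m_k$ and $P_k$ are the sample mean and unbiased sample covariance of the $N\geq 2$ particles, and the $(W^i,V^i)$ are independent Brownian motions. We call these and the initial particles the *ensemble noise*. It is independent of $(X,Y)$. The choices $\theta=1$ and $\theta=\frac12$ give the vanilla and deterministic filters of [4]. The interpolating family appears in [16, Remark 1].

Set
$$F(P)=A-\theta PS,\qquad \mathcal R_h(P)=P+h\,\mathrm{Ricc}(P)+h^2F(P)PF(P)^\top .$$
The large-ensemble counterparts of $P_k$ and $m_k$ start from $\mathcal P_0$ and $\mathcal M_0$ and solve
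$$\hat P_{k+1}=\mathcal R_h(\hat P_k),\qquad \hat m_{k+1}=(I+hA)\hat m_k+\hat P_kC^\top(\Delta Y_k-hC\hat m_k).$$

The anomalies $\xi^i_k-m_k$ are propagated by $I+hF(P_k)$. At equilibrium,
$$F(P_\infty)P_\infty+P_\infty F(P_\infty)^\top=-R-(2\theta-1)P_\infty SP_\infty .\tag{2.2}$$
Suppose that $\theta>\frac12$ and that $w^*F(P_\infty)=\lambda w^*$ with $w\ne0$ and $\mathrm{Re}\,\lambda\ge0$. Then (2.2) forces $CP_\infty w=0$, so $w^*A=\lambda w^*$, contradicting (H). Hence $F(P_\infty)$ is Hurwitz for every $\theta>\frac12$. This is Kalman's gain margin, and the deterministic filter sits at its endpoint.

### 2.3 Multilevel EnKBF

Let $\Delta_l=2^{-l}$. A *design* consists of levels $0\le l_0\le L$ and sizes $N_{l_0},\dots,N_L\ge2$. At level $l_0$ one runs (2.1) with step $\Delta_{l_0}$ and $N_{l_0}$ particles. At each level $l>l_0$ one runs a fine and a coarse filter, with steps $\Delta_l$ and $\Delta_{l-1}$, which have $N_l$ particles each and share their ensemble noise. Different levels use independent ensemble noise and the same data. At an integer time $t$, the estimator is
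$$m^{ML}(t)=m^{l_0}(t)+\sum_{l=l_0+1}^L\big[m^{l,f}(t)-m^{l,c}(t)\big],$$
where the terms are the sample means at time $t$. The single-level filter is the case $l_0=L$.

As in [4], the cost per unit time is $\sum_lN_l\Delta_l^{-1}$. We denote by $\mathrm{Cost}_\theta(\epsilon,T)$ the least cost of a design such that
$$\max_{t\in\{0,1,\dots,T\}}\mathbb P\big(|m^{ML}(t)-\mathcal M_t|>\epsilon\big)\le\tfrac1{10}.\tag{2.3}$$
We measure errors in probability because (2.1) is an explicit scheme with cubic drift, and such schemes can have exploding moments [11]. A mean square error of at most $\epsilon^2/10$ implies (2.3), so our lower bound also applies to the mean square error.

## 3 Main Results

Let $e_1,\dots,e_4$ be the standard basis of $\mathbb R^4$, and set
$$F_0=\begin{pmatrix}0&4&0&0\\-4&0&0&0\\0&0&0&5\\0&0&-5&-6\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\\2\\0\end{pmatrix}.$$
For $\rho\in[0,1]$, consider the model with scalar observations given by
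$$A=F_0+bb^\top-\rho I,\quad C=\sqrt2\,b^\top,\quad R=12e_4e_4^\top+2\rho I,\quad \mathcal M_0=0,\quad\mathcal P_0=I.\tag{3.1}$$
We check in Section 4 that it satisfies (H) and is observable. We use the convention $0^{-1}=\infty$.

**Theorem 3.1.** *There is a $\mathsf c>0$ such that, for the model (3.1) and all $(\rho,\epsilon,T)\in[0,1]\times(0,1]\times\mathbb N$,*
$$\mathrm{Cost}_{1/2}(\epsilon,T)\ge\mathsf c\,\epsilon^{-2}\min\{T,\epsilon^{-1},\rho^{-1}\}.$$

**Theorem 3.2.** *Fix $\theta\in[\frac12,1]$, $q\ge1$, and a compact set $\mathcal K$ of models $(A,C,R,\mathcal M_0,\mathcal P_0)$ satisfying (H). There are $\mathsf C<\infty$ and $\epsilon_0>0$ such that the following hold for every model in $\mathcal K$, every $\epsilon\le\epsilon_0$ and every $T\le\epsilon^{-q}$.*

*(a) If $A-\theta P_\infty S$ is Hurwitz throughout $\mathcal K$, which is always so when $\theta>\frac12$, then*
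$$\mathrm{Cost}_\theta(\epsilon,T)\le\mathsf C\epsilon^{-2}\log(\epsilon)^2.$$

*(b) If $\theta=\frac12$, then*
$$\mathrm{Cost}_{1/2}(\epsilon,T)\le\mathsf C\epsilon^{-2}\Big(\log(\epsilon)^2+\min\{T,\epsilon^{-1},\lambda_{\min}(R)^{-1}\}\Big).$$

For the models (3.1) and $T\le\epsilon^{-q}$, the two bounds on $\mathrm{Cost}_{1/2}$ agree up to constants whenever $\min\{T,\epsilon^{-1},\rho^{-1}\}\ge\log(\epsilon)^2$. In particular, on the fixed model $\rho=0$ and for $\epsilon^{-1}\le T\le\epsilon^{-q}$,
$$\mathrm{Cost}_{1/2}(\epsilon,T)\asymp\epsilon^{-3},\qquad \mathrm{Cost}_1(\epsilon,T)=\mathcal O(\epsilon^{-2}\log(\epsilon)^2).$$

**Remark 3.3.** The appendix of [4] assumes that $A+A^\top$ is negative definite. One linear change of coordinates, given by a Lyapunov matrix for $F_0+bb^\top$, achieves this in (3.1) for all $\rho$. The law of the algorithm is equivariant under such a change, so only the constants are affected. The matrix $R$ is assumed invertible in [4], which corresponds to $\rho>0$. In that case the theorems show that the time-uniform constant for the deterministic filter is of exact order $\rho^{-1}$ in the range above, while that for the vanilla filter stays bounded.

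**Remark 3.4.** The obstruction is also present in the ideal system, where (2.1) uses $\hat P_k$ and $\hat m_k$ in place of $P_k$ and $m_k$. Its level-$l$ variance given $Y$ is $\|\delta\Xi\|_2^2/N_l$, in the notation of Appendix D. For $\theta=\frac12$, $\rho=0$ and large $l$, Lemma D.2 shows that this is at least $1/N_l$ at a time of order $\Delta_l^{-1}$. Thus the bound $\mathsf C\Delta_l/N_l$ behind [4, Theorem 3.1] has no time-uniform analogue for the deterministic filter on this model.

## 4 The Example

### 4.1 An Undamped Mode

**Proposition 4.1.** *For every $\rho\in[0,1]$, the model (3.1) satisfies (H), and the pairs $(A,C)$ and $(G,C)$ are observable. Moreover, $\mathcal P_t\equiv I$ and $A-\frac12P_\infty S=F_0-\rho I$.*

*Proof.* Take $\rho=0$ first. We have
$$b^\top(sI-F_0)^{-1}b=\frac s{s^2+16}+\frac{4(s+6)}{s^2+6s+25}.$$
The formula for rank-one perturbations then gives
$$\det(sI-A)=s^4+s^3+11s^2+7s+16,\qquad C(sI-A)^{-1}e_4=\frac{10\sqrt2\,(s^2+16)}{\det(sI-A)}.$$
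The Routh–Hurwitz condition reads $1\cdot11\cdot7>7^2+1^2\cdot16$, so $A$ is Hurwitz. The transfer function therefore has no cancellation, so $(A,e_4)$ is controllable and $(A,C)$ is observable. These properties survive the shift by $-\rho I$. Observability passes to $G=A-P_\infty C^\top C$.

Finally, $F_0+F_0^\top=-12e_4e_4^\top$ and $S=2bb^\top$ give $\mathrm{Ricc}(I)=0$, and the remaining claims follow. ∎

For $\rho=0$ the anomalies thus have the undamped eigenvalues $\pm4\mathrm i$. They occur at the frequency where the spectrum of $CX_t$ vanishes.

### 4.2 The Discretized Frequency

Let $\theta=\frac12$. By the implicit function theorem, $\mathcal R_h$ has a fixed point $\hat P_\infty$ which is smooth in $(h,\rho)$ and equals $I$ at $h=0$. Let $w=(1,\mathrm i,0,0)^\top/\sqrt2$.

**Proposition 4.2.** *There is a real $\omega\ne0$ such that, as $(h,\rho)\to0$, the matrix $I+hF(\hat P_\infty)$ has an eigenvalue $e^{h\lambda_h}$, with left eigenvector $w_h\to w$, and*
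$$\lambda_h=4\mathrm i-\rho+\mathrm i\omega h+O(h^2+h\rho).$$

*Proof.* Let $\dot P=(p_{ij})$ be the $h$-derivative of $\hat P_\infty$ at $h=\rho=0$, and let $v=\dot Pb$. Differentiating $\mathrm{Ricc}(P)+hF(P)PF(P)^\top=0$ gives
$$F_0\dot P+\dot PF_0^\top-vb^\top-bv^\top+F_0F_0^\top=0.\tag{4.1}$$
The entries $(2,2)$ and $(1,1)$ give $p_{12}=2$ and $v_1=16$.

Now $F(\hat P_\infty)=F_0-\rho I-hvb^\top+O(h^2+h\rho)$. The vector $w$ is both a left and a right eigenvector of $F_0$ for the simple eigenvalue $4\mathrm i$. The perturbed eigenvalue is therefore
$$z=4\mathrm i-\rho-\tfrac h2(16-\mathrm iv_2)+O(h^2+h\rho).$$
Taking $\lambda_h=h^{-1}\log(1+hz)$ yields the expansion with $\omega=v_2/2$.

Suppose that $v_2=0$. Since $v_i=p_{i1}+2p_{i3}$, this means $p_{23}=-1$. Put $y=p_{24}$. The entries $(2,3)$, $(2,4)$, $(1,3)$ and $(1,4)$ of (4.1) give, in turn,
$$p_{13}=\frac{5y}4,\qquad p_{14}=\frac{5-6y}4,\qquad v_3=-\frac{119+30y}4,\qquad v_4=\frac{27y-30}4.$$
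Hence $p_{33}=-(119+35y)/8$ and $p_{34}=(33y-35)/8$. The entry $(3,3)$ is $10p_{34}-4v_3+25=0$, that is, $285y=-401$. Eliminating $p_{44}$ between the entries $(3,4)$ and $(4,4)$ gives $122p_{34}+60p_{33}+24v_4+55=0$, that is, $1611y=6205$. These are incompatible, so $\omega\neq0$. ∎

Ensembles with steps $h$ and $2h$ are therefore in opposite phase at time $\pi/(|\omega|h)$. The work in the appendix is to show that this reaches the interacting sample means, and that small ensembles offer no escape.

## 5 Conclusion

Stability of the signal and of the Kalman–Bucy filter does not ensure that a multilevel ensemble filter keeps its advantage over time. The coupling also depends on the anomalies forgetting their past. Perturbed observations guarantee this, whereas the half gain of the deterministic filter does not.

Our lower bound concerns the Euler scheme with the coupling of [4]. It does not exclude remedies such as restarting the ensembles or using the change of measure of [8]. Our upper bounds hold in probability and for polynomial horizons, and we have not tried to optimize their logarithmic term.

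## Appendix A. Introduction

Appendix B treats the large-ensemble recursions, Appendix C linearizes a single interacting filter, and Appendix D treats coupled pairs and proves the theorems.

The constants $\mathsf c,\mathsf C$ may change from line to line. They are uniform over a compact set of models, and never depend on $h$, $N$ or time. We set $\gamma=1$ in case (a) of Theorem 3.2, and $\gamma=\min\{1,\lambda_{\min}(R)\}$ in case (b), which includes the family (3.1) with $\theta=\frac12$. Let
$$\vartheta_t=\min\{1+t,\gamma^{-1}\}.$$
We write $O_{\mathbb L}(x)$ for a random variable whose $\mathbb L_p$ norm is at most $\mathsf C_px$ for every $p$. We write $O_{\mathbb M}(x)$ if it is also a martingale difference, for the filtration generated by $Y$ and the ensemble noise on the grid in use.

**Lemma A.1.** *Let $y_{k+1}=L_ky_k+ha_k+b_k$ in a Euclidean space of any dimension, where the $b_k$ are martingale differences and the $L_k$ are deterministic. Suppose that $L_{k-1}\cdots L_j$ has operator norm at most $\mathsf Ce^{-\mathsf c\beta(k-j)h}$, with $\beta\in[0,1]$. Then, for $p\ge2$ and $s=\min\{kh,\beta^{-1}\}$,*
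$$\|y_k\|_p\le\mathsf C\|y_0\|_p+\mathsf Cs\max_{j<k}\|a_j\|_p+\mathsf C_p\sqrt{s/h}\,\max_{j<k}\|b_j\|_p .$$

*Proof.* Solve the recursion. Apply Minkowski's inequality to the terms in $a_j$. To the others, apply Burkholder's inequality in the form $\|\sum_jb_j'\|_p^2\le\mathsf C_p\sum_j\|b_j'\|_p^2$, which holds for martingale differences in any Hilbert space. ∎

## Appendix B. Results for the Discretized Kalman–Bucy Filter

Put
$$B(P)=I+hF(P),\qquad \hat B_k=B(\hat P_k),\qquad J_k=I+h(A-\hat P_kS),\qquad \mathcal L_k=D\mathcal R_h(\hat P_k).$$
Let $\Phi_{k,j}$, $\Psi_{k,j}$ and $\mathcal U_{k,j}$ be the products of the $\hat B_i$, the $J_i$ and the $\mathcal L_i$, respectively, over $j\le i<k$, with later factors on the left. Let $\Delta I_k=\Delta Y_k-hC\hat m_k$.

**Lemma B.1.** *There is an $h_0>0$ such that, for $h\le h_0$:*

1. *$|\hat P_k-\mathcal P_{kh}|\le\mathsf Ch$, and $\mathcal R_h$ has a fixed point $\hat P_\infty=P_\infty+O(h)$ with $|\hat P_k-\hat P_\infty|\le\mathsf Ce^{-\mathsf ckh}|\mathcal P_0-\hat P_\infty|$;*
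2. *$|\mathcal U_{k,j}|+|\Psi_{k,j}|\le\mathsf Ce^{-\mathsf c(k-j)h}$ and $|\Phi_{k,j}|\le\mathsf Ce^{-\mathsf c\gamma(k-j)h}$;*
3. *$\hat m_k-\mathcal M_{kh}=O_{\mathbb L}(h)$ and $\Delta I_k=\Delta\nu_k+O_{\mathbb L}(h^{3/2})$.*

*Proof.* The derivative of $\mathrm{Ricc}$ at $P_\infty$ is the Hurwitz map $Q\mapsto GQ+QG^\top$. In a Lyapunov norm for this map, $\|D\mathcal R_h\|\le1-\mathsf ch$ on a small ball about $P_\infty$, for small $h$. The implicit function theorem gives the fixed point. After a fixed time $t_0$, the Riccati flow stays well inside the ball. Up to time $t_0$ the discretization error is $O(h)$ by Gronwall's lemma, and afterwards the local errors $O(h^2)$ are contracted. This proves the first item and the bound on $\mathcal U$.

Lyapunov norms for $G$ and, in case (a), for $F(P_\infty)$ give the bounds on $\Psi$ and $\Phi$ in the same way. In case (b), we have $\mathsf cI\le\hat P_k\le\mathsf CI$ and
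$$\hat B_k\hat P_k\hat B_k^\top=\hat P_{k+1}-hR\le(1-\mathsf c\gamma h)\hat P_{k+1}.$$
Iterating this bounds $\Phi$, as in [16, Lemma 2]. All these estimates are locally uniform in the model, and hence uniform on compact sets.

For the last item, variation of constants gives
$$\mathcal M_{(k+1)h}=(J_k+O(h^2))\mathcal M_{kh}+\int_{kh}^{(k+1)h}\big(\hat P_kC^\top+O(h)\big)dY_s,$$
with deterministic error terms. Since $A$ is Hurwitz, $\mathcal M_s=O_{\mathbb L}(1)$. Thus $\mathcal M_{kh}$ satisfies the recursion of $\hat m_k$ up to $O_{\mathbb L}(h^2)+O_{\mathbb M}(h^{3/2})$, and Lemma A.1 gives the first estimate. The second follows because $\mathcal M_s-\mathcal M_{kh}=O_{\mathbb L}(h^{1/2})$ within a step. ∎

## Appendix C. Results for the Discretized Ensemble Kalman–Bucy Filter

Let $n=N-1$, and fix an $N\times n$ matrix with orthonormal columns orthogonal to $(1,\dots,1)^\top$. Multiply the matrix of particles, and the matrix of increments $(\Delta W^i_k,\Delta V^i_k)$, on the right by this matrix and by $n^{-1/2}$. Call the results $\Xi_k$ and $\zeta_k$, and let $\bar\zeta_k$ be the average of the increments over $i$. Then $P_k=\Xi_k\Xi_k^\top$. The entries of $\zeta_k$ and $\bar\zeta_k$ are independent centred Gaussians, with variances $h/n$ and $h/N$ respectively.

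With $\sigma(P)=(R^{1/2},-\sqrt{2\theta-1}\,PC^\top)$, equation (2.1) gives the following recursions (compare [4, Proposition B.1]):
$$\begin{aligned}
\Xi_{k+1}&=B(P_k)\Xi_k+\sigma(P_k)\zeta_k,\\
m_{k+1}&=(I+hA)m_k+P_kC^\top(\Delta Y_k-hCm_k)+\sigma(P_k)\bar\zeta_k,\\
P_{k+1}&=\mathcal R_h(P_k)+\mu_k .
\end{aligned}$$
Here, with $\mathrm{Sym}(M)=(M+M^\top)/2$,
$$\mu_k=2\,\mathrm{Sym}\big(B(P_k)\Xi_k\zeta_k^\top\sigma(P_k)^\top\big)+\sigma(P_k)(\zeta_k\zeta_k^\top-hI)\sigma(P_k)^\top .$$
In particular, $\Xi_k$ and $P_k$ do not depend on $Y$. We shall often use that $\zeta_k=O_{\mathbb M}(\sqrt h)$ and $\zeta_k\zeta_k^\top-hI=O_{\mathbb M}(h/\sqrt n)$. We also use that, for adapted $\Lambda$, the conditional $\mathbb L_p$ norm of $\Lambda\zeta_k^\top$ is at most $\mathsf C_p|\Lambda|\sqrt{h/n}$.

Let $\hat\sigma_k=\sigma(\hat P_k)$, and let $\hat\mu_k$ be $\mu_k$ with $(P_k,\Xi_k)$ replaced by $(\hat P_k,\hat\Xi_k)$. Define the linearized system
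$$\begin{aligned}
\hat\Xi_{k+1}&=\hat B_k\hat\Xi_k+\hat\sigma_k\zeta_k,&\hat\Xi_0&=\Xi_0,\\
Q_{k+1}&=\mathcal L_kQ_k+\hat\mu_k,&Q_0&=P_0-\mathcal P_0,\\
u_{k+1}&=J_ku_k+Q_kC^\top\Delta I_k+\hat\sigma_k\bar\zeta_k,&u_0&=m_0-\mathcal M_0 .
\end{aligned}$$
The matrix $\hat\Xi_k$ is Gaussian with $\mathbb E[\hat\Xi_k\hat\Xi_k^\top]=\hat P_k$, so $\hat\Xi_k=O_{\mathbb L}(1)$. By Lemma A.1, $Q_k$ and $u_k$ are $O_{\mathbb L}(n^{-1/2})$. Also $\mathbb E[u_k\mid Y]=0$, and $u_k$ is a polynomial of degree at most three in finitely many jointly Gaussian variables.

**Lemma C.1.** *Fix $q\ge1$, and let $h\le h_0$, $k\le n^q$ and $t=kh$. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le\mathsf Cn^{-2}$ such that*
$$\|(m_k-\hat m_k)1_\Omega\|_2\le\mathsf Cn^{-1/2},\qquad\|(m_k-\hat m_k-u_k)1_\Omega\|_2\le\mathsf C\kappa n^{-1/2},$$
*where $\kappa=\vartheta_tn^{-1/2}$. If $\theta=\frac12$, one may also take $\kappa=\sqrt{(1+t)/n}+t/n$.*

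*Proof. Step 1: the covariance.* For a small constant $\delta>0$, let $\tau=\min\{j:|P_j-\hat P_j|>\delta\}$ and $E_j=(P_j-\hat P_j)1_{j<\tau}$. For $j<\tau$ we have $|\Xi_j|^2=\mathrm{tr}\,P_j\le\mathsf C$. Write
$$\mathcal R_h(\hat P_j+E_j)-\mathcal R_h(\hat P_j)=\mathcal L_jE_j+hr_j,\qquad |r_j|\le\mathsf C|E_j|^2,$$
and define
$$\tilde E_{j+1}=\mathcal L_j\tilde E_j+hr_j+\mu_j1_{j<\tau},\qquad\tilde E_0=Q_0.$$
Then $\tilde E_j=P_j-\hat P_j$ for $j\le\tau$, and $|r_j|\le\mathsf C\delta|\tilde E_j|$. If $\delta$ is small, independently of $p$, the drift term in Lemma A.1 can be absorbed on the left. Hence $\tilde E_j$ and $E_j$ are $O_{\mathbb L}(n^{-1/2})$. Markov's inequality with $p=2q+4$ gives
$$\mathbb P(\tau\le k)\le\sum_{j\le k}\mathbb P(|\tilde E_j|>\delta)\le\mathsf Cn^{-2}.$$
We take $\Omega=\{\tau>k\}$.

*Step 2: the anomalies.* For $j<\tau$, the difference $D_j=\Xi_j-\hat\Xi_j$ satisfies
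$$D_{j+1}=\hat B_jD_j-h\theta E_jS\Xi_j+\big(\sigma(\hat P_j+E_j)-\hat\sigma_j\big)\zeta_j.$$
The forcing terms vanish for $j\ge\tau$. Applying Lemma A.1 to the recursion continued past $\tau$ gives
$$\max_{j\le k}\|D_j1_{j<\tau}\|_2\le\mathsf C\kappa\tag{C.1}$$
for the first choice of $\kappa$.

For the second choice we use the cancellation in the sum of the terms $E_jS\Xi_j$. When $\theta=\frac12$, the matrix $\sigma$ is constant. For $j<\tau$, the tensor $H_j=\tilde E_j\otimes\Xi_j$ then satisfies
$$H_{j+1}=\big(\mathcal L_jE_j+hr_j+\mu_j\big)\otimes\big(\hat B_j\Xi_j-\tfrac h2E_jS\Xi_j+\sigma\zeta_j\big).$$
Expand this product. Apart from the leading term, the terms without noise are $O(h|E_j|^2)$. The terms containing exactly one of $\mu_j$ and $\zeta_j$ are $O_{\mathbb M}(\sqrt{h/n})$. The last term, $\mu_j\otimes\sigma\zeta_j$, is $O_{\mathbb L}(h/\sqrt n)$. Its conditional mean is $O(h/n)$, because odd Gaussian moments vanish and
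$$\mathbb E\big[(\Lambda\zeta_j^\top)_{ab}(\zeta_j)_{ci}\big]=(h/n)\Lambda_{ai}1_{b=c}$$
for fixed $\Lambda$. Therefore
$$H_{j+1}=(\mathcal L_j\otimes\hat B_j)H_j+h\alpha_j+\beta_j,\qquad\alpha_j=O_{\mathbb L}(1/n),\quad\beta_j=O_{\mathbb M}(\sqrt{h/n}),$$
where we set $\alpha_j=\beta_j=0$ for $j\ge\tau$.

Let $\ell$ be the linear map with $\ell(E\otimes\Xi)=ES\Xi$. Its norm is bounded uniformly in $n$. On $\{j\le\tau\}$ we have $D_j=-\frac h2\sum_{s<j}\Phi_{j,s+1}\ell(H_s)$. Solving for $H_s$ and exchanging the sums gives, on that event,
$$D_j=\Gamma_{j,0}H_0+\sum_{i<j}\Gamma_{j,i+1}(h\alpha_i+\beta_i),\qquad \Gamma_{j,i}=-\frac h2\sum_{i\le s<j}\Phi_{j,s+1}\,\ell\circ(\mathcal U_{s,i}\otimes\Phi_{s,i}).$$
The maps $\Gamma_{j,i}$ are deterministic. They are uniformly bounded, because $\Phi$ is bounded and $\mathcal U$ decays exponentially. So the right side has $\mathbb L_2$ norm at most $\mathsf C(n^{-1/2}+t/n+\sqrt{t/n})$, which proves (C.1) for the second choice.

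*Step 3: the linearized covariance.* The recursion for $\tilde E_j-Q_j$ has drift $r_j=O_{\mathbb L}(1/n)$. Its martingale differences satisfy
$$\|\mu_j1_{j<\tau}-\hat\mu_j\|_2\le\mathsf C\sqrt{h/n}\,\Big(\|D_j1_{j<\tau}\|_2+\|E_j\|_2+\mathbb P(\tau\le k)^{1/4}\Big)\le\mathsf C\kappa\sqrt{h/n}.$$
Also $\|\tilde E_j-E_j\|_2\le\|\tilde E_j\|_4\,\mathbb P(\tau\le k)^{1/4}\le\mathsf C/n$. By Lemma A.1, $\|E_j-Q_j\|_2\le\mathsf C\kappa n^{-1/2}$ for $j\le k$.

*Step 4: the mean.* For $j\le\tau$, the error $m_j-\hat m_j$ coincides with the solution of
$$z_{j+1}=J_jz_j-hE_jSz_j+E_jC^\top\Delta I_j+\sigma(\hat P_j+E_j)\bar\zeta_j,\qquad z_0=u_0.$$
Since $|E_j|\le\delta$, absorption as in Step 1 gives $z_j=O_{\mathbb L}(n^{-1/2})$. The forcing in the recursion for $z_j-u_j$ is
$$-hE_jSz_j+(E_j-Q_j)C^\top\Delta I_j+\big(\sigma(\hat P_j+E_j)-\hat\sigma_j\big)\bar\zeta_j.$$
The first and last terms are $O_{\mathbb L}(h/n)$ and $O_{\mathbb M}(\sqrt h/n)$. For the middle term, use Step 3, the independence of $E_j-Q_j$ from $Y$, and Lemma B.1(3). Lemma A.1 then gives $\|z_k-u_k\|_2\le\mathsf C\kappa n^{-1/2}$. ∎

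## Appendix D. Results for the Multilevel EnKBF

Consider a fine filter with step $h$ and a coarse filter with step $2h\le h_0$, sharing their ensemble noise. We mark them by superscripts $f$ and $c$. Set $\delta\Xi_k=\hat\Xi^f_{2k}-\hat\Xi^c_k$, and define $\delta Q_k$ and $\delta u_k$ likewise.

### D.1 Variance

**Lemma D.1.** *For $t=2kh$ we have $\|\delta\Xi_k\|_2\le\mathsf C\min\{1,h\vartheta_t\}$ and*
$$\delta u_k=\sum_{i<j<k}\Psi^c_{k,j+1}\;\mathcal U^c_{j,i+1}[M_i]\;C^\top\Delta\nu^c_j+O_{\mathbb L}(\sqrt{h/n}),\tag{D.1}$$
*where $M_i=2\,\mathrm{Sym}\big(\delta\Xi_i(\zeta_i^c)^\top(\hat\sigma_i^c)^\top\big)$. The summands are orthogonal in $\mathbb L_2$, and*
$$\|\delta u_k\|_2^2\le\mathsf C\,\frac{h+\min\{1,h\vartheta_t\}^2}{n}.$$

*Proof.* By Lemma B.1, the matrices $\hat P^f_{2k}$, $\hat P^f_{2k+1}$ and $\hat P^c_k$ differ by $O(h)$. Hence, for each of $\hat B$, $\mathcal L$ and $J$, the product of two consecutive fine factors equals the coarse factor up to $O(h^2)$. Furthermore,
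$$\hat\Xi_{j+1}-\hat\Xi_j=O_{\mathbb L}(\sqrt h),\qquad Q_{j+1}-Q_j=O_{\mathbb L}(\sqrt{h/n}),$$
$$\hat\mu_j=2\,\mathrm{Sym}(\hat\Xi_j\zeta_j^\top\hat\sigma_j^\top)+O_{\mathbb M}(h/\sqrt n).$$
Subtracting one coarse step from two fine steps, and using Lemma B.1(3), we obtain
$$\begin{aligned}
\delta\Xi_{k+1}&=\hat B^c_k\,\delta\Xi_k+O_{\mathbb L}(h^2)+O_{\mathbb M}(h^{3/2}),\\
\delta Q_{k+1}&=\mathcal L^c_k\,\delta Q_k+M_k+O_{\mathbb L}(h^2/\sqrt n)+O_{\mathbb M}(h/\sqrt n),\\
\delta u_{k+1}&=J^c_k\,\delta u_k+\delta Q_kC^\top\Delta\nu^c_k+O_{\mathbb L}(h^{3/2}/\sqrt n)+O_{\mathbb M}(h/\sqrt n).
\end{aligned}$$
All three sequences start from zero. Lemma A.1 applied to the first line, together with $\hat\Xi=O_{\mathbb L}(1)$, bounds $\delta\Xi_k$. Applied to the second line, it gives
$$\delta Q_j=\sum_{i<j}\mathcal U^c_{j,i+1}[M_i]+O_{\mathbb L}(\sqrt{h/n}).$$
Substituting this into the third line gives (D.1).

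The summands are orthogonal because the $M_i$ are martingale differences independent of $\nu$. Each has second moment at most $\mathsf Ce^{-\mathsf c(k-i)h}h^2\|\delta\Xi_i\|_2^2/n$, and summing gives the last claim. ∎

### D.2 Loss of Phase

In this subsection and the next, the model is (3.1) and $\theta=\frac12$. We argue along sequences of parameters, and omit the index of the sequence.

**Lemma D.2.** *Suppose that $h\to0$ and $\rho/h\to0$, with $n\ge1$ arbitrary. Let $t=2kh=\lceil\pi/(|\omega|h)\rceil$. Then, eventually, $\|\delta\Xi_i\|_2\ge1$ whenever $2ih\in[t-1,t]$, and $\|\delta u_k\|_2\ge\mathsf cn^{-1/2}$.*

*Proof.* By Proposition 4.2, $t\,\mathrm{Re}\,\lambda_h$ and $t\,\mathrm{Re}\,\lambda_{2h}$ tend to zero, while $t(\lambda_{2h}-\lambda_h)\to\pm\mathrm i\pi$. Since $\mathcal P_0=P_\infty$, Lemma B.1(1) gives $\hat B_j=B(\hat P_\infty)+O(h^2e^{-\mathsf cjh})$. As $\Phi$ is bounded, it follows that
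$$w_h^*\Phi_{j,0}=e^{jh\lambda_h}w_h^*+O(h)\qquad\text{for }jh\le t.$$
The same holds with step $2h$. Hence $|w^*(\Phi^f_{2i,0}-\Phi^c_{i,0})|\to2$, uniformly for $2ih\in[t-1,t]$. Now $\delta\Xi_i$ is the sum of $(\Phi^f_{2i,0}-\Phi^c_{i,0})\Xi_0$ and an independent centred term, and $\mathbb E[\Xi_0\Xi_0^\top]=I$. This proves the first claim.

In (D.1), keep only the terms with $2ih\in[t-1,t-\frac12]$ and $x:=2(j-i)h<\frac12$. Let $G_0=F_0-bb^\top$ and $y(x)=e^{xG_0^\top}C^\top$. Uniformly over these terms, $\Psi^c_{k,j+1}$ has a bounded inverse, and
$$C\,\mathcal U^c_{j,i+1}[M]\,C^\top=y(x)^\top My(x)+o(1)|M|,\qquad\hat\sigma^c_i\to(\sqrt{12}\,e_4e_4^\top,0).$$
Given $\delta\Xi_i$, the variable $y^\top M_iy$ is a centred Gaussian with variance $8(h/n)|\delta\Xi_i^\top y|^2|(\hat\sigma^c_i)^\top y|^2$. So the term $(i,j)$ has second moment at least
$$\frac{\mathsf ch^2}n\Big(y_4(x)^2\,\mathbb E|\delta\Xi_i^\top y(x)|^2-o(1)\Big).$$

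The function $y_4$ is analytic, and $y_4'(0)=CG_0e_4=10\sqrt2\ne0$. Since $(G_0,C)$ is observable, the matrix
$$\int_0^{1/2}y_4(x)^2\,y(x)y(x)^\top dx$$
is therefore positive definite. Summing over $j$ gives a Riemann sum for this integral. Summing next over $i$, and using the first claim, shows that the double sum in (D.1) has second moment at least $\mathsf c/n$. The remainder in (D.1) is $o(n^{-1/2})$ in $\mathbb L_2$. ∎

### D.3 Small Ensembles

Lemma C.1 transfers Lemma D.2 to the interacting filter when $nh\to\infty$. Smaller ensembles are excluded by a different effect, related to the obstruction of Clark and Cameron [5]: the sample covariance fluctuates inside each coarse step.

For a filter with step $h$, the sample mean at time $1$ is a function of the ensemble noise plus $\sum_{j<1/h}K_j\Delta Y_j$, where
$$K_j=\Pi_{j+1}P_jC^\top,\qquad\Pi_j=\prod_{j\le i<1/h}\big(I+h(A-P_iS)\big),$$
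with later factors on the left. Primes denote a copy with independent ensemble noise.

**Lemma D.3.** *Suppose that $h\to0$ and $\rho\to0$, with $n\ge1$ arbitrary. There is a $\mathsf c>0$ such that, eventually, with probability at least $\frac12$,*
$$\Sigma:=\sum_{j\ \mathrm{even},\ j<1/h}\big|(K_{j+1}-K_j)-(K'_{j+1}-K'_j)\big|^2\ge\frac{\mathsf c}n .$$

*Proof.* Let $\tau$ be the first $j$ with $\mathrm{tr}\,P_j>M$, for a large constant $M$. If $h\le M^{-2}$ and $j<\tau$, then
$$\mathrm{tr}\,\mathcal R_h(P_j)\le\mathrm{tr}\,P_j+\mathsf Ch(1+\mathrm{tr}\,P_j),$$
with $\mathsf C$ independent of $M$. Optional stopping gives $\mathbb P(\tau\le1/h)\le\mathsf C/M$. Fix $M$ so that this is at most $1/20$. From now on constants may depend on $M$.

By Doob's inequality, $\max_{j\le1/h}|\sum_{i<j}\mu_i1_{i<\tau}|$ has $\mathbb L_2$ norm at most $\mathsf Cn^{-1/2}$, and so has $P_0-P_0'$. The map $\mathcal R_h-\mathrm{id}$ is $\mathsf Ch$-Lipschitz on the covariance matrices of trace at most $M$. Also $|C\Xi_0|^2$ has the law of $10\chi^2_n/n$. By Gronwall's lemma, there is thus an event $\mathcal E$ of probability at least $3/4$ on which
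$$\tau,\tau'>1/h,\qquad\max_{j\le1/h}|P_j-P_j'|\le\mathsf Cn^{-1/2},\qquad|C\Xi_0|\ge\mathsf c.$$
On $\mathcal E$, the matrices $\Pi_j$ and $\Pi_j^{-1}$ are bounded, $|\Pi_j-\Pi_j'|\le\mathsf Cn^{-1/2}$ and $|\Pi_j-\Pi_0|\le\mathsf Cjh$. The same bounds hold for the copy.

We have
$$K_{j+1}-K_j=\Pi_{j+2}\big(\mu_jC^\top+hf_h(P_j,P_{j+1})\big),$$
where $f_h$ is a polynomial with bounded coefficients. So on $\mathcal E$ the vector in the $j$th term of $\Sigma$ is
$$d_j=\Pi_{j+2}\mu_jC^\top-\Pi'_{j+2}\mu_j'C^\top+O(h/\sqrt n).$$

Now restrict to even $j\le\eta/h$, for a small constant $\eta$, and let $\langle\cdot\rangle$ denote the root mean square over these $j$. We have $Ce_4=0$, $R^{1/2}=\sqrt{12}\,e_4e_4^\top+O(\sqrt\rho)$ and $\|(\Xi_j-\Xi_0)1_{j<\tau}\|_2^2\le\mathsf C\eta$. The formula for $\mu_j$ therefore gives
$$\sqrt{n/h}\;\mu_jC^\top=\sqrt{12}\,|C\Xi_0|\,g_j\,e_4+\varepsilon_j,\qquad\|\varepsilon_j1_{j<\tau}\|_2^2\le\mathsf C(\eta+h+\rho).$$
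Here $g_j$ is the fourth entry of $\sqrt{n/h}\,\zeta_j\Xi_0^\top C^\top/|C\Xi_0|$, so the $g_j$ are i.i.d. standard normal.

Put $a=\sqrt{12}\,|C\Xi_0|\,\Pi_0e_4$. On $\mathcal E$ we have $|a|\ge\mathsf c$ and
$$\sqrt{n/h}\,\langle d\rangle\ge\langle ag-a'g'\rangle-\mathsf C\Big(\langle\varepsilon\rangle+\langle\varepsilon'\rangle+\eta\langle g\rangle+\eta\langle g'\rangle+\sqrt h\Big),$$
with constants independent of $\eta$. The empirical Gram matrix of the pairs $(g_j,g_j')$ tends to the identity in probability. Hence $\langle ag-a'g'\rangle\ge|a|/2$ with probability tending to one, however $a$ and $a'$ depend on the noise.

By Markov's inequality we can fix $\eta$ so small that, eventually, the subtracted term is at most $|a|/4$ on $\mathcal E$, outside a set of probability $1/8$. Then $\langle d\rangle^2\ge\mathsf ch/n$ with probability at least $\frac12$. There are at least $\eta/(2h)$ indices $j$, and the result follows. ∎

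### D.4 Proof of Theorem 3.1

At $t=0$ the error has law $\mathcal N(0,I/N_{l_0})$. Thus (2.3) forces $N_{l_0}\ge\epsilon^{-2}$.

Let $\Theta=\min\{T,\epsilon^{-1},\rho^{-1}\}$, and let $\mathsf W$ be $\epsilon^2$ times the cost of a design satisfying (2.3). Then $\mathsf W\ge\Delta_{l_0}^{-1}\ge1$. If the theorem fails, there is a sequence of parameters and designs with $\mathsf W/\Theta\to0$. Choose $l$ so that $h=\Delta_l$ is within a factor of two of $(\mathsf W\Theta)^{-1/2}$. Then $h\mathsf W\to0$ and $h\Theta\to\infty$. Consequently
$$h\to0,\qquad\epsilon/h\to0,\qquad\rho/h\to0,\qquad hT\to\infty,$$
and $l>l_0$ eventually. We show that level $l$ cannot be accurate enough.

*Step 1: level $l$ is present.* We have $\mathcal M_1=\int_0^1K(s)\,dY_s$ with $K(s)=e^{(1-s)G}C^\top$. The estimator $m^{ML}(1)$ is a function of the ensemble noise plus $\int_0^1K^{ML}(s)\,dY_s$, where $K^{ML}$ is the signed sum of the step-function kernels of Section D.3.

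Given the ensemble noise and the signal, the error at time $1$ is Gaussian, and its covariance has trace $\|K^{ML}-K\|_{L^2[0,1]}^2$. If this norm exceeds $4\epsilon$, some coordinate has standard deviation above $2\epsilon$. The conditional probability of an error above $\epsilon$ is then at least $\frac12$. So (2.3) implies
$$\mathbb P\big(\|K^{ML}-K\|_{L^2[0,1]}>4\epsilon\big)\le\tfrac15.\tag{D.2}$$
The derivative of $K$ is bounded away from zero and its second derivative is bounded. Hence $K$ is at distance at least $\mathsf ch$ from all step functions on the grid of mesh $h$. Since $\epsilon/h\to0$, (D.2) forces $L>l$ eventually. Put $n=N_l-1$. Then
$$\epsilon^2n\le h\mathsf W\to0.\tag{D.3}$$

*Step 2: $nh\to\infty$.* Replace the ensemble noise of level $l$ by an independent copy, and keep everything else. The new estimator also satisfies (2.3) and (D.2). With probability at least $\frac35$, the two kernels $K^{ML}$ are therefore within $8\epsilon$ of each other.

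Their difference involves only level $l$, and the coarse kernels of that level are constant on the intervals of the grid of mesh $2h$. Projecting orthogonally to such step functions shows that the squared distance is at least $h\Sigma/2$, where $\Sigma$ is formed from the two fine filters. Lemma D.3 now gives $\mathsf ch/n\le\epsilon^2$. Hence $nh\ge\mathsf c(h/\epsilon)^2\to\infty$.

*Step 3: the contradiction.* Take $t=2kh$ as in Lemma D.2. Eventually $t\le T$ and $t/h\le n^2$, and we have $t/n\to0$. Let $Z$ be the difference at time $t$ between the two estimators of Step 2. By (2.3),
$$\mathbb P(|Z|\le2\epsilon)\ge\tfrac45.$$

Apply Lemma C.1, with the second choice of $\kappa$, to the four filters involved in $Z$. The terms $\hat m$ cancel and $\kappa\to0$, so
$$\sqrt n\,\big(Z-(\delta u_k-\delta u'_k)\big)\to0\quad\text{in probability}.$$
Given $Y$, the variables $\delta u_k$ and $\delta u_k'$ are independent and centred. By Lemma D.2, some coordinate of $\sqrt n(\delta u_k-\delta u_k')$ has $\mathbb L_2$ norm at least $\mathsf c$.

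This coordinate is a polynomial of degree at most three in a Gaussian vector. For any such polynomial $f\neq0$, in any number of variables, the Carbery–Wright inequality [3, Theorem 8] states that
$$\mathbb P(|f|\le\alpha\|f\|_2)\le\mathsf C\alpha^{1/3}\qquad\text{for all }\alpha>0.$$
By (D.3), it follows that $\mathbb P(|Z|\le2\epsilon)\to0$. This is a contradiction. ∎

### D.5 Proof of Theorem 3.2

Let $\Theta=\min\{T,\gamma^{-1}\}$, so that $\vartheta_t\le2\Theta$ for $t\le T$. By Lemma B.1, we can choose $L$ with $\Delta_L\asymp\epsilon$ such that the level-$L$ mean $\hat m^L$ satisfies $\|\hat m^L(t)-\mathcal M_t\|_2\le\epsilon/10$ for all integers $t$. Let $\mathsf K$ be a large constant.

If $\Theta>\epsilon^{-1}$, take $l_0=L$ and $N_L=\lceil\mathsf K\epsilon^{-2}\rceil$. The first estimate of Lemma C.1 gives (2.3), at a cost $\mathcal O(\epsilon^{-3})$.

Otherwise, fix $l_0$ with $\Delta_{l_0}\le h_0$, and take
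$$N_l=\big\lceil\mathsf K\epsilon^{-2}\Delta_l(L+\Theta\pi_l)\big\rceil,\qquad \pi_l=\min\{\Theta\Delta_l,(\Theta\Delta_l)^{-1}\}^{1/2}+(\Delta_L/\Delta_l)^{1/2}.$$
Since $\sum_l\pi_l\le\mathsf C$, the cost is at most $\mathsf{CK}\epsilon^{-2}(L^2+\Theta)$. For large $\mathsf K$, every $N_l-1$ exceeds $\epsilon^{-1}$. So for small $\epsilon$, Lemma C.1 applies to all the filters up to time $T$, with exponent $q+2$.

Fix $t\le T$, and let $\Omega$ be the intersection of the events given by that lemma. Then $\mathbb P(\Omega^c)\le\mathsf CL\epsilon^2$. The terms $\hat m$ telescope to $\hat m^L(t)$. The linear terms of different levels are independent and centred given $Y$, and hence orthogonal. Lemmata C.1 and D.1 give
$$\big\|(m^{ML}(t)-\hat m^L(t))1_\Omega\big\|_2\le\mathsf C\Bigg(\sum_{l=l_0}^L\frac{\Delta_l+\min\{1,\Theta\Delta_l\}^2}{N_l}\Bigg)^{1/2}+\mathsf C\sum_{l=l_0}^L\frac\Theta{N_l}.$$
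The base level is covered by this bound because $\Delta_{l_0}$ is a constant.

The three parts of $N_l$ give, respectively,
$$\sum_l\frac{\Delta_l}{N_l}\le\frac{2\epsilon^2}{\mathsf K},\qquad \sum_l\frac{\min\{1,\Theta\Delta_l\}^2}{N_l}\le\frac{\mathsf C\epsilon^2}{\mathsf K},\qquad \sum_l\frac\Theta{N_l}\le\frac{\mathsf C\epsilon^2}{\mathsf K\Delta_L}\le\frac{\mathsf C\epsilon}{\mathsf K}.$$
For large $\mathsf K$, the total error on $\Omega$ thus has $\mathbb L_2$ norm at most $\epsilon/5$. Chebyshev's inequality gives (2.3) for small $\epsilon$. Finally, $L=\mathcal O(|\log\epsilon|)$, and $\Theta=1$ in case (a). ∎
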